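\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\yh}{\hat{\y}(\x)}
\newcommand{\ys}{\y^{*}(\x)}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rej}{\mathsf{reject}}
\newcommand{\msk}{\mathsf{masked}}
\newcommand{\pln}{\mathsf{plain}}

\title{An unknown label ordering makes joint mode estimation intractable
for logistic classifier chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the ordering of labels is known, a logistic classifier chain can be fitted
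by convex optimization and its joint mode can be estimated consistently. We show
that in general no efficient method can replace the knowledge of the ordering.
For every $C$ and every $\delta>0$ we construct logistic chains with $K$ fully
observed labels and a fixed number of features, whose joint mode has conditional
probability at least $1-\delta$ at every possible feature vector. If sparse noisy
parities are hard to learn, then no polynomial-time estimator based on $K^C$
observations is consistent for these chains, whether or not it builds a chain
itself. With a smaller, but still fixed, margin of the mode, the probability of
error can be made arbitrarily close to one. For statistical query algorithms the
same bounds hold unconditionally. The obstacle is computational only, as $K^9$
observations suffice for an exhaustive search over orderings. It follows that
every efficient rule for ordering the labels can be forced to select a
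misspecified chain, although a correctly specified one exists.

\medskip\noindent
\textbf{Keywords:} classifier chains $\cdot$ joint mode estimation $\cdot$
label ordering $\cdot$ computational lower bounds $\cdot$ statistical queries
\end{abstract}

\section{Introduction}

A multi-label classifier maps a feature vector $\x$ to a vector $\y$ of $K$
binary labels. If a prediction counts as correct only when all labels are right,
the best prediction is the joint mode $\ys=\arg\max_{\y}P(\y|\x)$. Classifier
chains \citep{Read2011,Dembczynski2010} estimate it by arranging the labels in
some order and regressing each of them on the features and the preceding labels.
With logistic regressions the order matters, because conditional probabilities
that are logistic in one ordering are usually not logistic in another.

\citet{Teisseyre2016} proved that the mode of a logistic chain fitted to $n$
observations is consistent if $K^4\log K/n\to0$, under conditions on the margin
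of the mode, the features and the information matrices. That theorem takes the
correct ordering as given. For an unknown ordering, the same paper proposes a
forward procedure driven by goodness-of-link tests and supports it by a heuristic
argument. Other proposals use beam search \citep{Kumar2013} or dynamic
programming \citep{Liu2015}; see \citet{Read2021} for a survey. Can one of these
procedures, or any other efficient method, give consistency without the ordering,
perhaps at the price of an exponent larger than $4$?

There is a reason to expect so when the labels carry little noise. If each label
is exactly a threshold function of the features and its predecessors, one can
repeatedly append any label that is linearly separable given the features and the
labels chosen so far. This never gets stuck, since the first unchosen label of
the true ordering always qualifies.

We show that an arbitrarily small constant amount of noise changes the answer. We
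work with chains whose coefficients are polynomially bounded, and impose no
condition on the information matrices. In this class the mode can be estimated in
polynomial time if the ordering is given, and from polynomially many observations
if it is not. However, under a standard assumption on sparse noisy parities, no
polynomial sample size allows a polynomial-time estimator to dispense with the
ordering. This remains true if the whole label vector equals its mode with
probability $0.99$ at every $\x$. For statistical query algorithms we need no
assumption.

Earlier hardness results address different questions. \citet{Chickering2004} and
\citet{Bhattacharyya2024} show that it is NP-hard to find a Bayesian network with
few parameters, which does not exclude predictors of another form.
Representation-independent lower bounds are known for autoregressive threshold
models \citep{Joshi2025} and logistic models \citep{DoronArad2026} when the
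intermediate variables are hidden, and when the observed traces come from several
generators \citep{Joshi2026}. \citet{Kim2025} exhibit distributions whose
conditionals are hard to compute in an unnatural order, which does not show that
a good order is hard to find. Halfspaces are hard to learn under Massart noise
\citep{DK2022,DKMR2022}, but there the noise rate is an adversarial function of
$\x$. In our examples there is one generator, all its variables are observed, and
all noise is that of correctly specified logistic regressions. To our knowledge,
no lower bound for estimating the joint mode was known in this setting.

The construction draws on three known ideas. Concealing a rare, almost
deterministic region by noise placed elsewhere comes from the lower bounds for
Massart noise just cited. Producing the same transcript in different orders of
computation is the principle of the protocols of \citet{Cramer1994}. Removing the
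dependence of an output on a secret by rejection sampling is used in the
signatures of \citet{Lyubashevsky2009}. The additional difficulty here is that a
chain cannot discard anything: every coin and every rejection is a visible label.

Section~\ref{sec:model} defines the model and gives the upper bounds.
Section~\ref{sec:main} states the lower bound. Section~\ref{sec:order} derives
its consequence for ordering procedures and describes the hard chains. We
conclude in Section~\ref{sec:concl} and collect the proofs in
Section~\ref{sec:proofs}.

\section{The model and two benchmark estimators}
\label{sec:model}

Let $\sigma(t)=1/(1+e^{-t})$. A distribution $P$ of $(\x,\y)$ is a logistic
classifier chain with ordering $\pi$ if
\begin{equation}\label{lcc}
P(y_{\pi(k)}=1|\z_k)=\sigma(\z_k'\theta_k),\qquad
\z_k=(\x',y_{\pi(1)},\ldots,y_{\pi(k-1)})',\qquad k=1,\ldots,K.
\end{equation}
We write $\mathcal L(p,K)$ for the class of distributions such that
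$\x\in[0,1]^p$, the first coordinate of $\x$ is $1$, and (\ref{lcc}) holds for
some ordering $\pi^*$ with $\|\theta_k\|\le K^2$ for all $k$. The distribution of
$\x$ is otherwise arbitrary. We say that $P$ has \emph{margin} $\epsilon$ if
\[
P(\ys|\x)\ge P(\y|\x)+\epsilon
\]
for all $\x$ in the support and all $\y\ne\ys$.

An estimator is a randomized algorithm that receives $n$ independent observations
from $P$ and an independent test point $\x$, and returns a label vector $\yh$. It
is \emph{efficient} if its running time is polynomial in $n$ and $K$. The
misspecification of an ordering is measured by
\[
\Delta(\pi)=\min_Q E_{\x}\,\KL\big(P(\cdot|\x)\,\|\,Q(\cdot|\x)\big),
\]
where $Q$ ranges over the chains with ordering $\pi$ and $\|\theta_k\|\le K^2$.
Thus $\Delta(\pi^*)=0$. The following benchmarks come from standard arguments,
which we give in Section~\ref{pf:upper}.

\begin{Proposition}\label{upper}
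Fix $p$ and $\epsilon>0$, and let $P\in\mathcal L(p,K)$ have margin $\epsilon$.
\begin{enumerate}
\item There is an efficient estimator which, given any ordering $\pi$, satisfies
\[
P[\yh\ne\ys]\le2\epsilon^{-2}\Delta(\pi)+O(K^{7/2}/\sqrt n).
\]
\item There is an estimator which is given no ordering and satisfies
$P[\yh\ne\ys]=O(K^4\sqrt{\log K/n})$.
\end{enumerate}
\end{Proposition}

So for $n\ge K^9$ and $K\to\infty$, the mode is estimated consistently if we have
either the ordering $\pi^*$ or the time to try all orderings.

\section{Hardness of the joint mode estimation}
\label{sec:main}

We write $[m]=\{1,\ldots,m\}$ and use $\oplus$ for addition modulo $2$. An
\emph{$r$-equation} with key $s\in\F^m$ and noise rate $\eta_0$ is a pair $(J,b)$,
where $J$ is a uniformly random $r$-element subset of $[m]$,
$b=e\oplus\bigoplus_{i\in J}s_i$, and $e$ is an independent Bernoulli$(\eta_0)$
variable.

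\begin{Assumption}[sparse learning parity with noise]\label{slpn}
Fix an odd $r\ge3$ and $\eta_0\in(0,1/2)$. Consider $\lfloor m^{r/4}\rfloor$
independent $r$-equations with a common uniformly random key. For every
randomized polynomial-time algorithm, the probability of accepting these
equations changes by $o(1)$, as $m\to\infty$, when their right-hand sides are
replaced by independent fair bits.
\end{Assumption}

This assumption goes back to \citet{Alekhnovich2003}. It is usually made in a
stronger form, with $m^{\gamma}$ equations for any $\gamma<r/2$; see
\citet{DaoJain2024} for a discussion. Any exponent that tends to infinity with
$r$ would be enough for us.

Our unconditional result concerns the model of \citet{Kearns1998}. A
\emph{statistical query estimator} with tolerance $\tau$ adaptively chooses
functions $\psi(\x,\y)$ with values in $[-1,1]$. For each of them an oracle
returns a number within $\tau$ of $E\psi(\x,\y)$. The estimator then outputs a
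prediction rule, and its running time is not restricted. This describes methods
that use the data only through approximate averages, such as log-likelihoods,
scores and information matrices.

\begin{Theorem}\label{main}
Fix an integer $C\ge1$ and $\delta\in(0,1/2)$. There are an integer $\ell$ and a
number $\alpha\in(0,1)$ with the following property. For each fixed integer
$M\ge1$ and all large $m$, there is a family
$\{P_s:s\in\F^m\}\subset\mathcal L(p,K)$, with $p=M\ell+1$ and
$K=6M\ell m+O(1)$, such that:
\begin{enumerate}
\item each $P_s$ has margin $\epsilon=(1-2\delta)^M$, and
$P_s(\ys|\x)\ge(1-\delta)^M$ for all $\x$ in the support;
\item under Assumption~\ref{slpn}, every efficient estimator based on $n=K^C$
observations from $P_s$, with $s$ uniformly random, satisfies
\begin{equation}\label{bound}
P[\yh=\ys]\le(1-\alpha)^M+o(1)\qquad\text{as }m\to\infty;
\end{equation}
\item without any assumption, there is an oracle with tolerance $K^{-C}$ against
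which (\ref{bound}) holds for every statistical query estimator that makes at
most $\exp(m^{1/p})$ queries.
\end{enumerate}
\end{Theorem}

The proof is in Section~\ref{pf:main}. Two choices of $M$ are of particular
interest. For $M=1$ the mode has probability at least $1-\delta$ everywhere, yet
no efficient estimator is consistent. For large $M$ the margin is small but does
not depend on $K$, and every efficient estimator misses the mode with probability
close to one. The value $(1-\alpha)^M$ is attained by a rule that ignores the
training set. On these families, therefore, the data give an efficient estimator
no asymptotic advantage, while for $C\ge9$ both estimators of
Proposition~\ref{upper} (the first with $\pi=\pi^*$) are consistent.

Let us compare the setting with Theorem~1 of \citet{Teisseyre2016}. Our families
satisfy its margin and moment conditions, and for $C\ge5$ its growth condition.
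They do not satisfy its uniform lower bound on the eigenvalues of the information
matrices, and the distribution of the features depends on $m$ and $s$.
Proposition~\ref{upper} shows that neither property prevents consistency at a
random test point when the ordering is known. We also stress that $\alpha$
depends on $C$ and $\delta$ and is very small. The theorem excludes general
guarantees, and does not predict the performance on typical data sets.

\section{Ordering of labels as a secret key}
\label{sec:order}

Theorem~\ref{main} limits all procedures that select an ordering from the data.

\begin{Corollary}\label{cor}
Suppose that Assumption~\ref{slpn} holds, and consider the families of
Theorem~\ref{main} with $C\ge9$ and $s$ uniformly random. If an ordering
$\hat\pi$ is computed in polynomial time from at most $K^C/2$ observations, then
\[
P[\Delta(\hat\pi)\le\epsilon^2/4]\le2(1-\alpha)^M+o(1).
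\]
\end{Corollary}

For large $M$, the selected ordering is thus misspecified by a fixed amount with
probability close to one. This applies to the forward procedure of
\citet{Teisseyre2016} with any efficiently computable measure of specification,
and equally to backward elimination and to beam search of polynomial width.

We now construct the families for $M=1$. Many of the labels come in pairs of
twins. One twin is generated early and the other late, and the key decides which
is which. The late twins are set so that the finished label vector shows only the
outcome of a certain finite experiment.

\subsection{A finite experiment}

For $c,d\in\F^\ell$, let $|c|$ be the number of ones in $c$ and let
$\chi_c(d)=(-1)^{c\cdot d}$. Fix an odd $r\ge4C+12$. Let $\ell=rt$, divide
$[\ell]$ into $t$ blocks of size $r$, and let $\omega(g)$ be the number of blocks
in which $g\in\F^\ell$ has an odd number of ones. By Lemma~\ref{code} in
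Section~\ref{pf:aux}, we can fix $t$ and a proper subspace $W\subset\F^\ell$ such
that
\begin{equation}\label{W}
\omega(g)\ge1\ \text{ for }g\in W\setminus\{0\},\qquad
|c|\ge r^2\ \text{ for }c\in W^\perp\setminus\{0\}.
\end{equation}
Choose a rational $\beta$ with $0<\beta\le\delta/(4\ell)$, put $\eta=\beta^\ell$,
and define
\[
w(d)=\begin{cases}\eta,&d\in W,\\1,&d\notin W,\end{cases}\qquad
\nu(g)=\beta^{|g|}(1-\beta)^{\ell-|g|},\qquad
A(g)=\frac{\nu(0)\,\eta^{1+\omega(g)}}{w(g)}.
\]
Then $A(0)=\nu(0)$, and (\ref{W}) gives $0<A(g)<\eta\le\nu(g)$ for $g\ne0$.

Draw $d$ with probability $w(d)/Z$, where $Z=\sum_dw(d)$, and independently draw
$g$ from $\nu$. The \emph{outcome} $o$ is determined as follows.
\begin{enumerate}
\item With probability $1-A(g)/\nu(g)$, set $o=\rej(g)$.
\item Otherwise, with probability $1-w(g\oplus d)$, set $o=\msk(g\oplus d)$. This
can happen only if $g\oplus d\in W$.
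\item In the remaining case, set $o=\pln(g)$.
\end{enumerate}
Let $o^*(d)=\msk(d)$ for $d\in W$, and $o^*(d)=\pln(0)$ for $d\notin W$.
Considering the event $g=0$, we obtain
\begin{equation}\label{modal}
P[o=o^*(d)\,|\,d]\ge\nu(0)(1-\eta)\ge1-\ell\beta-\eta\ge1-\delta/2.
\end{equation}
The constant in Theorem~\ref{main} is $\alpha=P(d\in W)$.

The outcome $\msk(v)$ is almost certain when $d=v$. Nevertheless it says little
about $d$, because this value of $d$ is rare and other values produce the same
outcome through a nonzero $g$. To make this precise, call a distribution on
$\F^\ell$ \emph{elementary} if it has the form
\begin{equation}\label{elem}
d\mapsto2^{-\ell}\prod_{j=1}^{q}\big(1+\lambda_j\chi_{c_j}(d)\big),\qquad q\ge0,
\end{equation}
where the $c_j$ have disjoint supports, each $|c_j|$ equals $r$ or is at least
$r^2$, and the $\lambda_j$ are rational with $|\lambda_j|\le1-\eta^2$. Such a
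distribution describes noisy knowledge of a few long parities of $d$.

\begin{Lemma}\label{mixture}
Given any possible outcome $o$, the conditional distribution of $d$ is a mixture,
with rational weights, of elementary distributions.
\end{Lemma}

\subsection{A chain that performs the experiment}
\label{sec:chain}

Fix a key $s\in\F^m$. Draw $d$ as above and, independently, a uniformly random
tuple $I=(i_1,\ldots,i_\ell)$ of distinct elements of $[m]$. With
$s_I=(s_{i_1},\ldots,s_{i_\ell})$, put
\[
h=d\oplus s_I,\qquad a_j=2i_j-h_j\in[2m],\qquad
\x=\x(I,h)=\Big(1,\frac{a_1}{2m},\ldots,\frac{a_\ell}{2m}\Big)'.
\]
For $a=2i-b$ with $i\in[m]$ and $b\in\{0,1\}$, define $\kappa(a)=s_i\oplus b$.
Then $d_j=\kappa(a_j)$, so the key and the features together determine $d$.

We first describe an \emph{ideal process} with hard thresholds. Below,
$j\in[\ell]$, $a\in[2m]$, and each $\xi(q)$ is a new independent Bernoulli$(q)$
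variable. The labels are generated in six consecutive groups, in any order within
a group.
\begin{enumerate}
\item $G_{j,a}=\ind[a_j\ge a]$.
\item The early twins: $U_{j,a,\kappa(a)}=\ind[a_j=a]\,\xi(\beta)$. We write
$g_j=\sum_aU_{j,a,\kappa(a)}$.
\item $S_u=\ind[g=u]\,\xi\big(1-A(u)/\nu(u)\big)$, for
$u\in\F^\ell\setminus\{0\}$.
\item $T_v=\big(1-\sum_uS_u\big)\,\ind[g\oplus d=v]\,\xi(1-\eta)$, for $v\in W$.
\item $V_j=\big(1-\sum_vT_v\big)\,g_j$.
\item The late twins: for $b=1-\kappa(a)$,
\begin{equation}\label{late}
U_{j,a,b}=\ind[a_j=a]\Big(V_j+\sum_{v\in W:\,v_j\ne b}T_v\Big).
\end{equation}
\end{enumerate}
There are $6\ell m+O(1)$ labels. In the data they are listed by name, in a way
that does not depend on $s$. At most one of the labels $S_u,T_v$ equals $1$. We
set $o=\rej(u)$ if $S_u=1$, $o=\msk(v)$ if $T_v=1$, and $o=\pln(g)$ otherwise.
Then $(d,o)$ is distributed as in the finite experiment and is independent of
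$I$.

\begin{Lemma}\label{chain}
\begin{enumerate}
\item In the ideal process $\y=Y(\x,o)$, where the map $Y$ does not depend on
$s$, is computable in polynomial time, and is injective in $o$.
\item Let $L=(\log m)^2$. There is a logistic chain, with the above ordering and
$\|\theta_k\|=O(mL)$, whose conditional distribution given any $\x$ in the support
is within total variation distance $O(me^{-L/2})$ of that of the ideal process,
uniformly in $s$ and $\x$.
\end{enumerate}
\end{Lemma}

The distance in part 2 is smaller than any fixed power of $1/m$ for large $m$. For
$M=1$, we let $P_s$ be this logistic chain, with the features described above.
For general $M$, an observation from $P_s$ consists of $M$ independent copies
with the same key, which share the constant feature. Placing the copies one after
another shows that $P_s\in\mathcal L(M\ell+1,K)$ for large $m$.

\section{Conclusions}
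\label{sec:concl}

For logistic chains with polynomially bounded coefficients and a fixed margin, an
unknown ordering leaves the sample size polynomial but can make the estimation of
the mode intractable. This happens even when the labels are nearly determined by
the features. A general guarantee for an ordering procedure therefore needs
assumptions beyond correct specification and a margin; a better specification
test cannot supply it.

We leave two questions open. The first is whether the lower bound persists when
the eigenvalues of all information matrices are bounded away from zero uniformly
in $K$. The second is whether the margin and the probability of error can both be
made independent of the exponent $C$. Theorem~\ref{main} achieves this for either
one separately.

\section{Proofs}
\label{sec:proofs}

From Section~\ref{pf:mixture} on, the constants in $O(\cdot)$ depend only on $C$,
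$\delta$ and $M$.

\subsection{Proof of Proposition \ref{upper}}
\label{pf:upper}

For a convex $\rho$-Lipschitz loss, one pass of averaged projected stochastic
gradient descent over a ball of radius $B$ has expected excess risk at most
$B\rho/\sqrt n$ \citep[Theorem~14.8 and Section~14.4.1]{SSBD2014}. The logistic
loss is convex and $\sqrt{p+K}$-Lipschitz in $\theta_k$. Apply the method with
$B=K^2$ to each regression of the ordering $\pi$. The log-loss of a chain is the
sum of the losses of its regressions, so the fitted chain $\hat P$ satisfies
\begin{equation}\label{sgd}
E\,\KL\big(P(\cdot|\x)\,\|\,\hat P(\cdot|\x)\big)\le\Delta(\pi)+K^3\sqrt{(p+K)/n}.
\end{equation}

Suppose that the divergence at $\x$ is less than $\epsilon^2/2$. By Pinsker's
inequality, $\sum_{\y}|\hat P(\y|\x)-P(\y|\x)|<\epsilon$. Hence $\ys$ is the
unique mode of $\hat P(\cdot|\x)$, and $\hat P(\ys|\x)>\epsilon/2$. As in
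\citet{Dembczynski2012}, we find it by extending only those prefixes whose fitted
probability exceeds $\epsilon/2$. There are at most $2/\epsilon$ such prefixes of
each length. Part 1 now follows from (\ref{sgd}) and Markov's inequality.

For part 2, fit all $K!$ orderings on one half of the data and select the chain
with the smallest log-loss on the other half. The loss of one observation lies in
an interval of length $O(K^{7/2})$. By Hoeffding's inequality, the expected
largest deviation of a validation loss from its mean is
$O(K^{7/2}\sqrt{K\log K/n})$. Together with (\ref{sgd}) for $\pi^*$, this bounds
the expected divergence of the selected chain by $O(K^4\sqrt{\log K/n})$, and we
conclude as before. \qed

\subsection{Proof of Lemma \ref{mixture}}
\label{pf:mixture}

By the definition of the experiment,
\begin{align*}
Z\,P[d,\ o=\rej(u)]&=(\nu(u)-A(u))\,w(d),\\
Z\,P[d,\ o=\pln(u)]&=A(u)\,w(d)\,w(d\oplus u),\\
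Z\,P[d,\ o=\msk(v)]&=(1-\eta)\,w(d)\,A(d\oplus v)
=(1-\eta)\,\nu(0)\,\eta^{1+\omega(d\oplus v)}.
\end{align*}
The last equality uses $w(d)=w(d\oplus v)$ for $v\in W$.

As functions of $d$, the first two expressions are proportional to
$1-(1-\zeta)\ind[d\in W']$ for a subspace $W'\supseteq W$ and a number
$\zeta\in\{\eta,\eta^2\}$. Indeed, $(W',\zeta)$ equals $(W,\eta)$ for $\rej(u)$,
equals $(W,\eta^2)$ for $\pln(u)$ with $u\in W$, and equals
$(W\cup(W\oplus u),\eta)$ for $\pln(u)$ with $u\notin W$. By orthogonality of
characters,
\[
1-(1-\zeta)\ind[d\in W']=\frac1{|W'^\perp|}\sum_{c\in W'^\perp}
\big(1-(1-\zeta)\chi_c(d)\big).
\]
The term with $c=0$ is a positive constant. Every other $c$ belongs to
$W^\perp\setminus\{0\}$, so $|c|\ge r^2$ by (\ref{W}). Each term is therefore a
positive multiple of an elementary distribution.

For the third expression, let $c_1,\ldots,c_t$ be the indicator vectors of the
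blocks. Then
\[
\eta^{\omega(d\oplus v)}=\Big(\frac{1+\eta}2\Big)^t\prod_{j=1}^t
\Big(1+\frac{1-\eta}{1+\eta}\,\chi_{c_j}(v)\,\chi_{c_j}(d)\Big),
\]
which is a multiple of an elementary distribution. All the numbers involved are
rational. \qed

\subsection{Proof of Lemma \ref{chain}}

The labels $G$ are functions of $\x$. The labels $S$, $T$ and $V$ are functions of
$o$, since $V=u$ for the outcomes $\rej(u)$ and $\pln(u)$, and $V=0$ for
$\msk(v)$. Conversely, they determine $o$.

We claim that (\ref{late}) also holds for the early twin, that is, for
$b=\kappa(a)$. Both sides vanish unless $a=a_j$. In that case $b=d_j$ and the
left-hand side is $g_j$. If all $T_v$ are zero, the right-hand side is $V_j=g_j$.
If $T_v=1$, then $v=g\oplus d$ and the right-hand side is $\ind[v_j\ne d_j]=g_j$.
Thus (\ref{late}) gives both twins by a formula that does not involve $s$, which
proves part 1.

For part 2, consider the histories that have positive probability in the ideal
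process. On them each of the following quantities takes values in $\{0,1\}$ and is
an affine function of the labels, with bounded integer coefficients (we put
$G_{j,2m+1}=0$):
\begin{gather*}
\ind[a_j=a]=G_{j,a}-G_{j,a+1},\qquad g_j,\qquad 1-\sum_uS_u,\qquad
1-\sum_vT_v,\qquad V_j+\sum_{v:\,v_j\ne b}T_v,\\
g_j\oplus d_j=\sum_{a:\,\kappa(a)=0}U_{j,a,0}
+\sum_{a:\,\kappa(a)=1}\big(G_{j,a}-G_{j,a+1}-U_{j,a,1}\big).
\end{gather*}
Every label in groups 2--6 has the form $\xi(q)\prod_iF_i$. Here $q\in(0,1]$
belongs to a fixed finite set, and there are at most $\ell+1$ factors. Each $F_i$
is one of the above quantities or its complement, and involves only earlier
groups. The label therefore equals $\xi(q)\ind[F\ge0]$, where $F=\sum_i(F_i-1)$ is
a nonpositive integer. The label $G_{j,a}$ equals $\xi(1)\ind[F\ge0]$ with the
integer $F=a_j-a$, which is affine in $\x$ with coefficients $O(m)$.

Define the logistic chain by the linear predictors
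\[
\z_k'\theta_k=\begin{cases}LF+\log\dfrac q{1-q},&q<1,\\[6pt]
L(F+1/2),&q=1.\end{cases}
\]
Then $\|\theta_k\|=O(mL)$. On every history considered, the ideal and the logistic
probabilities of the next label differ by $O(e^{-L/2})$. Coupling the two
processes label by label, up to their first disagreement, gives the bound. \qed

\subsection{Proof of Theorem \ref{main}}
\label{pf:main}

\paragraph{Part 1.}
By (\ref{modal}) and Lemma~\ref{chain}, in one copy the vector $Y(\x,o^*(d))$ has
conditional probability at least $1-\delta$ for large $m$. Every other vector has
probability at most $\delta$. The copies are conditionally independent, so the
joint mode is the concatenation of their modes and has probability at least
$(1-\delta)^M$. Any other vector has at most $\delta/(1-\delta)$ times the
probability of the mode. The gap is thus at least
$(1-\delta)^{M-1}(1-2\delta)\ge\epsilon$.

\paragraph{A bound for arbitrary predictors.}
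Put $N=M\ell$. From now on $I\in[m]^N$, $h,d\in\F^N$, $o$, $o^*$ and $Y$ refer to
all $M$ copies, unless stated otherwise. For $f:[m]^N\to[-1,1]$ and $c\in\F^N$,
define
\[
\Gamma_c(f,s)=E_I\big[f(I)\chi_c(s_I)\big].
\]
Given a prediction rule $\hat\y$, let $f_{h,o}(I)$ be the indicator that
$\yh=Y(\x,o)$ at $\x=\x(I,h)$. We set $f_{h,o}=0$ outside the support of $I$.
Since $Y$ is injective in $o$, we have $\sum_of_{h,o}\le1$.

Let $\Pi$ be the distribution of $d$ and let $\phi_o(d)=\Pi(d)\ind[o^*(d)=o]$. For
fixed $\hat\y$ and $s$,
\[
P_s[\yh=\ys]=\sum_{h,o}E_I\big[f_{h,o}(I)\,\phi_o(h\oplus s_I)\big].
\]
Expand $\phi_o$ in the characters $\chi_c$. All coefficients are at most $1$ in
absolute value, and the constant coefficient is $2^{-N}P[o^*(d)=o]$. In one copy,
$o^*(d)$ equals $\pln(0)$ with probability $1-\alpha\ge1/Z$, and equals a given
$\msk(v)$ with probability $\eta/Z$. The constant coefficient is therefore at most
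$2^{-N}(1-\alpha)^M$, and
\begin{equation}\label{master}
P_s[\yh=\ys]\le(1-\alpha)^M+\sum_{h,o}\sum_{c\ne0}|\Gamma_c(f_{h,o},s)|.
\end{equation}
The number of terms does not depend on $m$. It remains to show that each of them
has expectation $o(1)$.

\paragraph{Part 2.}
We use Assumption~\ref{slpn} with our $r$ and with $\eta_0=\eta^2/(2\ell)$.

We first simulate the training set from $r$-equations with key $s$. To produce one
copy of the ideal process, draw an outcome $o$ from its marginal distribution, and
then an elementary component of the conditional distribution of $d$ given $o$
(Lemma~\ref{mixture}). Neither step involves $s$. Lemma~\ref{simulate} below
produces a pair $(I,h)$ such that $I$ is uniform and $h\oplus s_I$ is independent
of $I$ and follows the chosen component. Output $\x=\x(I,h)$ and $\y=Y(\x,o)$. By
Lemma~\ref{chain}, this pair has the distribution of the ideal process.

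The $nM$ copies require $O(m^{C+1})$ equations in expectation. If $m^{C+2}$
equations do not suffice, we stop and output a fixed training set. This has
probability $O(1/m)$. The finitely many rational probabilities can be sampled in
polynomial time with exponentially small error. By part 2 of Lemma~\ref{chain},
for every $s$ the simulated training set is within total variation distance
$O(1/m)$ of a sample from $P_s$. It is thus enough to prove (\ref{bound}) for the
rule $\hat\y$ obtained by running the estimator on the simulated set, with its
random bits fixed at random in advance.

Fix $h$, $o$ and $c\ne0$, and write $f=f_{h,o}$. This random function can be
evaluated in polynomial time. Take $2|c|$ further equations, with right-hand sides
$b_1,\ldots,b_{2|c|}$. Form $2r$ vectors $I^1,\ldots,I^{2r}\in[m]^N$ as follows.
Together they have $2r|c|$ positions in the support of $c$. Fill these positions
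with the index sets of the new equations, each listed in random order, and fill the
other positions with independent uniform indices. Compute
\[
\Xi=(-1)^{b_1+\cdots+b_{2|c|}}\prod_{j=1}^{2r}f(I^j),
\]
and accept with probability $(1+\Xi)/2$. This test runs in polynomial time and uses
$m^{C+2}+2|c|\le m^{r/4}$ equations.

If the right-hand sides are independent fair bits, then $E\Xi=0$. If they come
from the key $s$, the sign in $\Xi$ equals $\prod_j\chi_c(s_{I^j})$ times an
independent sign with mean $(1-2\eta_0)^{2|c|}$. The vectors $I^j$ are independent
of $(f,s)$. Their joint distribution and that of $2r$ independent copies of $I$ are
both within $O(1/m)$ of the uniform distribution on $[m]^{2rN}$. Hence
\[
E\Xi=(1-2\eta_0)^{2|c|}\,E\big[\Gamma_c(f,s)^{2r}\big]+O(1/m).
\]
By Assumption~\ref{slpn}, the left-hand side tends to zero. Since $2r$ is even,
Jensen's inequality gives $E|\Gamma_c(f,s)|\to0$. Taking expectations in
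(\ref{master}) proves part 2.

\paragraph{Part 3.}
We follow the method used for planted satisfiability by \citet{Feldman2018}. An
elementary distribution has no Fourier coefficient with $0<|c|<r$. This property
is preserved by mixtures and by products over the copies. By Lemma~\ref{mixture},
the ideal process therefore gives $(I,h,o)$ the probability
\[
P(I)\,P(o)\,2^{-N}\Big(1+\sum_{|c|\ge r}\lambda_{c,o}\,\chi_c(h)\,\chi_c(s_I)\Big),
\qquad|\lambda_{c,o}|\le1,
\]
where $P(I)$, $P(o)$ and $\lambda_{c,o}$ do not depend on $s$. Let $\bar P$ be the
distribution of $(\x,Y(\x,o))$ obtained by deleting the sum. For a query $\psi$,
the ideal expectation minus the expectation under $\bar P$ equals
\[
R_\psi(s)=\sum_{|c|\ge r}\Gamma_c(\psi_c,s),\qquad
\psi_c(I)=2^{-N}\sum_{h,o}P(o)\,\lambda_{c,o}\,\chi_c(h)\,\psi\big(\x,Y(\x,o)\big),
\]
where $\x=\x(I,h)$. Since $|\psi_c|\le1$, Lemma~\ref{moment} gives
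$\|R_\psi\|_2=O(m^{-r/2})$, where norms refer to a uniform $s$.

A polynomial $R$ of degree at most $N$ in independent uniform signs satisfies
$\|R\|_q\le(q-1)^{N/2}\|R\|_2$ for $q\ge2$ \citep[Theorem~9.21]{ODonnell2014}. The
function $R_\psi$ is such a polynomial in the signs $(-1)^{s_i}$. Take
$q=m^{1/p}$, so that $q^{N/2}\le\sqrt m$. By Markov's inequality, for large $m$
and all $\psi$,
\begin{equation}\label{tail}
P\big[|R_\psi(s)|>K^{-C}/2\big]\le\big(O(m^{C+1/2-r/2})\big)^q\le e^{-2q}.
\end{equation}

Let the oracle return the expectation under $\bar P$ whenever this is a valid
answer, and the true expectation otherwise. Fix the random bits of the estimator.
Answering all queries according to $\bar P$ produces at most $e^q$ queries and a
rule $\hat\y$, none of which depends on $s$. By Lemma~\ref{chain}, expectations
under $P_s$ and under the ideal process differ by less than $K^{-C}/2$ for large
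$m$. So (\ref{tail}) and the union bound show that, for all but a fraction $e^{-q}$
of the keys, the actual run ends with this same rule. For this rule,
Lemma~\ref{moment} gives $E_s|\Gamma_c(f_{h,o},s)|=O(m^{-1/2})$ for $c\ne0$. Now
(\ref{master}), averaged over $s$ and the random bits, proves part 3. \qed

\subsection{Proof of Corollary \ref{cor}}

Compute $\hat\pi$ from one half of $K^C$ observations, and apply the first
estimator of Proposition~\ref{upper} with $\pi=\hat\pi$ to the other half. The
resulting estimator is efficient. Given $s$ and $\hat\pi$ with
$\Delta(\hat\pi)\le\epsilon^2/4$, it returns the mode with probability at least
$1/2-O(K^{(7-C)/2})=1/2-o(1)$. The claim follows from (\ref{bound}). \qed

\subsection{Auxiliary facts}
\label{pf:aux}

\begin{Lemma}\label{code}
For each $r\ge3$ and all large $t$, there is a subspace $W\subset\F^{rt}$ of
dimension $t$ that satisfies (\ref{W}).
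\end{Lemma}
\begin{proof}
Let $W$ be the row space of a uniformly random binary $t\times rt$ matrix. A fixed
nonzero vector lies in $W^\perp$ with probability $2^{-t}$. Hence the second
condition in (\ref{W}) fails with probability at most $(rt+1)^{r^2}2^{-t}$, which
is less than $1/4$ for large $t$. Adding the columns within each block gives a
uniformly random $t\times t$ matrix. It is invertible with probability
$\prod_{i=1}^t(1-2^{-i})>1/4$. When it is invertible, every nontrivial combination
of the rows has an odd block, which gives $\dim W=t$ and the first condition. So
both conditions hold with positive probability.
\end{proof}

\begin{Lemma}\label{simulate}
Fix an elementary distribution (\ref{elem}). There is an algorithm that receives
$r$-equations with an unknown key $s$ and noise rate $\eta_0=\eta^2/(2\ell)$, uses
$O(m)$ of them in expectation, spends polynomial time on each, and returns a pair
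$(I,h)$ with the following property. The tuple $I$ is uniform among the
$\ell$-tuples of distinct indices, and $h\oplus s_I$ is independent of $I$ and has
the distribution (\ref{elem}).
\end{Lemma}
\begin{proof}
We first build a $k$-equation for any $k\le\ell$ with $k=r$ or $k\ge r^2$. Start
from one $r$-equation. Adding modulo $2$ an equation whose index set is disjoint
from the current one increases the number of indices by $r$. Adding one that shares
exactly one index increases it by $r-2$. In either case we wait for a suitable
equation, which takes $O(m)$ draws in expectation. As $r$ is odd, $r$ and $r-2$ are
coprime, so every integer not less than $(r-1)(r-3)$ is a nonnegative integer
combination of them. This applies to $k-r$ when $k\ge r^2$. At most $\ell$
equations are added in total.

The resulting index set is uniform, because the procedure is invariant under
permutations of $[m]$. Equations are selected by their index sets only, so the
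resulting noise bit $e$ is independent of the index set. It has a known bias
\[
E(-1)^e\ge(1-2\eta_0)^\ell\ge1-\eta^2.
\]
By flipping the right-hand side with a suitable rational probability, we can change
the bias to any rational $\lambda$ with $|\lambda|\le1-\eta^2$.

For each $j\le q$, build in this way an equation with $|c_j|$ indices, right-hand
side $b_j$ and noise bit $e_j$ of bias $\lambda_j$. Start again if two of the index
sets meet, which has probability $O(1/m)$. Place the $j$th set, in random order, on
the support of $c_j$, and fill the remaining positions with uniformly random
distinct unused indices. The resulting tuple $I$ is uniform and independent of the
independent bits $e_j$, and $b_j=(c_j\cdot s_I)\oplus e_j$.

Finally, draw $h$ uniformly subject to $c_j\cdot h=b_j$ for all $j$. Given $I$ and
the $e_j$, the vector $d=h\oplus s_I$ is uniform subject to $c_j\cdot d=e_j$. That
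is, it has the distribution $2^{-\ell}\prod_j\big(1+(-1)^{e_j}\chi_{c_j}(d)\big)$.
Averaging over the $e_j$ gives (\ref{elem}).
\end{proof}

\begin{Lemma}\label{moment}
If $f:[m]^N\to[-1,1]$ does not depend on $s$ and $s$ is uniform, then
$E_s\Gamma_c(f,s)^2=O(m^{-|c|})$, uniformly in $f$.
\end{Lemma}
\begin{proof}
Let $I'$ be an independent copy of $I$. Then
\[
E_s\Gamma_c(f,s)^2=E_{I,I'}\Big[f(I)f(I')\,E_s\big[\chi_c(s_I)\chi_c(s_{I'})\big]\Big].
\]
The inner expectation vanishes unless every index occurs an even number of times
among the $2|c|$ entries of $I$ and $I'$ on the support of $c$. These entries then
take at most $|c|$ distinct values. There are $O(m^{|c|})$ such sequences, and each
has probability $O(m^{-2|c|})$.
\end{proof}

\end{document}
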